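# ADMM for Low-Rank and Sparse Splitting: A Penalty Bound Independent of the Smoothing for Almost All Data

Claude

*Autonomous unpublished manuscript*

**Abstract** The low-rank splitting model for glyph extraction minimizes the sum of a nuclear norm and an $\ell_q$ term, $0<q<1$, smoothed with a parameter $\varepsilon$. Azzarelli, Buccini, El Hachimi, and Reichel proved that the limit points of ADMM for this model are stationary if the iterates are bounded, the subproblems are solved exactly, and the penalty parameter is at least of order $\varepsilon^{2q-4}$. We show that, for every data matrix outside a closed null set, the whole sequence converges from every starting point once the penalty parameter exceeds an explicit data-dependent bound that is independent of $\varepsilon\ge0$. This includes the unsmoothed model. For arbitrary data and $\varepsilon>0$, a bound of order $\varepsilon^{q/2-1}$ suffices. Both results allow non-convex subproblems and any fixed number of inner iterations. The limit is stationary if the subproblems are solved to stationarity, and is stationary for a modified sparsity term if the inner iterations are truncated. For exact subproblems and matrices with at least two rows and columns, periodic orbits show that the second bound is asymptotically sharp, including its constant.

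**Keywords** Glyph extraction · Alternating direction method of multipliers (ADMM) · Non-convex optimization · Low-rank approximation

**Mathematics Subject Classification** 65K10 · 90C26 · 65F99

## 1 Introduction

Let $D\in\mathbb R^{n_1\times n_2}$ contain the heights of an engraved surface on a rectangular grid. Azzarelli, Buccini, El Hachimi, and Reichel [3] separate a low-rank background $B$ from a sparse glyph $G$ by solving

$$
\min_{B+G=D}\ \|B\|_*+h(G),\qquad h(G)=\sum_{i,j}\phi(G_{i,j}),\qquad \phi(t)=\frac{\mu}{q}\,(t^2+\varepsilon^2)^{q/2}. \tag{1}
$$

Here $\|\cdot\|_*$ is the nuclear norm and $\mu>0$. We consider the non-convex range $0<q<1$. The model of interest has $\varepsilon=0$. A small $\varepsilon>0$ makes $\nabla h$ Lipschitz continuous, with constant $L=\mu\varepsilon^{q-2}$.

Problem (1) is solved in [3] by the alternating direction method of multipliers (ADMM) with penalty parameter $\rho$, and $G$ is updated by an inner reweighted least squares iteration. The main result there, [3, Theorem 1], states that the limits of convergent subsequences are stationary. It assumes bounded iterates and exact minimization in the subproblems, and its hypotheses force $\rho>\max\{\sqrt2L,\,2L^2\}$. Thus no fixed $\rho$ remains admissible as $\varepsilon\to0$.

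We improve this theorem as follows. Let $\kappa_0=(1-q)\mu^{-1/(1-q)}$.

- For every $D$ outside a closed null set, the whole sequence of iterates converges if $\rho$ exceeds an explicit number that depends only on $D$, $\mu$, and $q$. The same number serves for all $\varepsilon\ge0$ and all starting points.
- For every $D$ and $\varepsilon>0$, the same holds if $\rho>\sqrt{\kappa L}+3\kappa$, where $\kappa=\min\{\kappa_0,L/8\}$. This bound is always below $0.73L$ and is of order $\varepsilon^{q/2-1}$ as $\varepsilon\to0$. For $n_1,n_2\ge2$ and exact subproblems, it is asymptotically optimal among bounds that do not depend on $D$.
- Boundedness is proved rather than assumed. Any stationary point of the $G$-subproblem may be used, and the limit is then stationary for (1). One may instead take any fixed number $H$ of inner iterations. The limit is then stationary for a modified sparsity term, and for $\rho>\kappa_0$ the resulting error in the optimality conditions decays geometrically in $H$.

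General results on non-convex ADMM with one smooth block [9, 10, 15] require $\rho$ to be at least of order $L$. The bound of Themelis and Patrinos [13], which is tight for their problem class, reads $\rho>L$ for (1). Any analysis that needs a convex $G$-subproblem also requires $\rho$ to be of order $\varepsilon^{q-2}$; see (4) below.

The closest work on two nonsmooth blocks is that of Lin, Yang, Chen, and Ma [11]. They prove convergence with a fixed penalty by combining a subtransversality condition with a residual-augmented Lyapunov function, and our proof shares this strategy. Their nonsmooth term must be Lipschitz continuous and weakly convex, which excludes $\varepsilon=0$. Their threshold exceeds both its weak convexity modulus and the Lipschitz constant of the gradient of the smooth term, and on unbounded domains it may depend on the size of the starting point. Local results for polyhedral terms are given in [18]. Our analysis uses instead two features of (1): the subgradients of the nuclear norm are bounded, and they satisfy a simple matrix identity.

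Section 2 introduces the constants in our bounds, and Sect. 3 describes the iteration. The main theorem is proved in Sect. 4. Section 5 constructs periodic orbits, and Sect. 6 concludes.

## 2 Motivation of the Penalty Bounds

We write $\|\cdot\|$ for the Frobenius norm, $\circ$ for the entrywise product, and $\partial$ for the limiting subdifferential. Thus $\partial\phi(t)=\{\phi'(t)\}$, except that $\partial\phi(0)=\mathbb R$ when $\varepsilon=0$. Throughout,

$$
n=\min\{n_1,n_2\},\quad p=\frac{2-q}{1-q},\quad \kappa_0=(1-q)\mu^{-1/(1-q)},\quad L=\mu\varepsilon^{q-2},\quad \kappa=\min\{\kappa_0,L/8\},
$$

with $L=\infty$ if $\varepsilon=0$.

### 2.1 The Curvature of the $\ell_q$ Term

The weighted arithmetic-geometric mean inequality gives $(2-q)\sigma\le1+(1-q)\sigma^p$ for $\sigma>0$. Hence

$$
\mu\varrho^{q-2}\big((2-q)\sigma-1\big)\le\kappa_0\big(\mu\varrho^{q-1}\sigma\big)^p,\qquad \varrho,\sigma>0. \tag{2}
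$$

For $t>0$, $\varrho=\sqrt{t^2+\varepsilon^2}$, and $s=t/\varrho\le1$, we have

$$
\phi'(t)=\mu\varrho^{q-1}s,\qquad \phi''(t)=\mu\varrho^{q-2}\big(1-(2-q)s^2\big). \tag{3}
$$

If $\varepsilon>0$, then $\phi''$ is smallest at $t^2=3\varepsilon^2/(1-q)$, and

$$
\min\phi''=-2L\Big(\frac{1-q}{4-q}\Big)^{2-q/2}\ge-\frac L8\,2^qe^{-9q/8}\ge-\frac L8, \tag{4}
$$

where we used $(1-q)/(4-q)\le\frac14e^{-3q/4}$.

Thus the negative curvature is unbounded as $\varepsilon\to0$. However, (2) and (3) give $\phi''\ge-\kappa_0|\phi'|^p$. At a stationary point of (1), the values $\phi'(G_{i,j})$ are entries of a subgradient of the nuclear norm, so they lie in $[-1,1]$. This suggests that only curvature down to $-\kappa_0$ matters.

### 2.2 A Condition Number for the Data

The following quantity will take over the role of $L$.

**Definition 1** For $D\in\mathbb R^{n_1\times n_2}$, let

$$
\beta(D)=\min\Big\{\big(\|B^TW\|^2+\|BW^T\|^2\big)^{1/2}+\|(D-B)\circ W\|\ :\ \|W\|=1,\ \|D-B\|\le3\|D\|_*\Big\},
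$$

where $B,W\in\mathbb R^{n_1\times n_2}$. If $\beta(D)>0$, let $\chi(D)=\|D\|_*/\beta(D)$.

Taking $B=0$ shows that $\beta(D)\le\min_{i,j}|D_{i,j}|$, so $\chi(D)\ge\sqrt n\ge1$. The next proof is a standard use of Sard's theorem; see [7] for genericity results of this type.

**Proposition 1** *The set $\{D:\beta(D)=0\}$ is closed and has Lebesgue measure zero.*

*Proof* The substitution $B=D-3\|D\|_*X$, $\|X\|\le1$, shows that $\beta$ is continuous. Let $\beta(D)=0$, and let $(B,W)$ be a minimizer. Denote the support of $W$ by $\Omega$ and the restriction to these entries by $P_\Omega$. Then $P_\Omega D=P_\Omega B$.

Let $\mathcal M$ be the manifold of matrices with the same rank as $B$. Its tangent vectors at $B$ have the form $XB+BX'$. They are orthogonal to $W$, since $B^TW=0$ and $BW^T=0$. Therefore $P_\Omega D$ is a critical value of $P_\Omega:\mathcal M\to\mathbb R^\Omega$. The critical values form a null set, and there are finitely many ranks and supports. □

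## 3 The Iterative Method

Let $\rho>0$ and $\gamma=1/\rho$. The following is the method of [3], with an arbitrary starting point and with a parameter $H\in\{1,2,\ldots\}\cup\{\infty\}$ that specifies the inner solver.

### 3.1 Algorithm 1

**Initialization:** Choose any $G^{(0)},Y^{(0)}\in\mathbb R^{n_1\times n_2}$.

**Step 1.** Compute, by singular value thresholding,

$$
B^{(k+1)}=\arg\min_B\ \|B\|_*+\frac\rho2\big\|B-D+G^{(k)}+\gamma Y^{(k)}\big\|^2.
$$

**Step 2.** Let $C^{(k)}=D-B^{(k+1)}-\gamma Y^{(k)}$. Each entry $c$ of $C^{(k)}$ determines the corresponding entry $x$ of $G^{(k+1)}$. If $H<\infty$, then $x=x_H(c)$, where $x_j(0)=0$ and, for $c\ne0$,

$$
x_0(c)=c,\qquad x_j(c)=\frac{c}{1+\gamma\mu\,(x_{j-1}(c)^2+\varepsilon^2)^{q/2-1}}. \tag{5}
$$

If $H=\infty$, then $x$ is any solution of $c\in x+\gamma\,\partial\phi(x)$. For instance, $x$ may be the limit of (5) or a global minimizer of the subproblem. The choice may vary with the entry and with $k$.

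**Step 3.** Set $Y^{(k+1)}=Y^{(k)}+\rho\,(B^{(k+1)}+G^{(k+1)}-D)$.

### 3.2 The Inner Iterations

An increasing shrinkage function is the proximal map of an induced penalty; see [17]. We show that the penalty induced by $x_H$ obeys the same curvature bounds as $\phi$. We call $(\varepsilon,H)=(0,\infty)$ the *singular case*.

**Lemma 1** *For every $H$ there is an even continuous function $\phi_H$, with $\phi_\infty=\phi$, such that Step 2 gives $\rho(c-x)\in\partial\phi_H(x)$. Outside the singular case, $\phi_H\in C^1(\mathbb R)$. On $(0,\infty)$, the derivative $\psi=\phi_H'$ is positive and smooth, and*

$$
|t\psi'(t)|\le\psi(t),\qquad -\min\{\kappa_0\psi(t)^p,\,L/8\}\le\psi'(t)\le L. \tag{6}
$$

*Proof* For $H=\infty$, use (2)–(4). Now let $H<\infty$. By induction, each $x_j$ is a smooth bijection of $(0,\infty)$ with positive derivative, and $x_j<x_{j-1}$. Define $\psi_j$ by

$$
\psi_j(x_j(c))=\rho\,(c-x_j(c)),\qquad\text{so that}\qquad \psi_j'(x_j(c))=\rho\,\big(1/x_j'(c)-1\big). \tag{7}
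$$

Then $\psi_j(0+)=0$, and we set $\phi_H(t)=\phi(0)+\int_0^{|t|}\psi_H$. We prove (6) for $\psi_j$ by induction, starting from $\psi_0=0$.

Write $y=x_{j-1}(c)$ and $x=x_j(c)$, and let $y',x'$ be their derivatives with respect to $c$. Put $\varrho=\sqrt{y^2+\varepsilon^2}$, $s=y/\varrho$, and $\sigma=x/\varrho$, so that $\sigma<s\le1$. By (5),

$$
\psi_j(x)=\mu\varrho^{q-2}x=\mu\varrho^{q-1}\sigma,\qquad 
\psi_j'(x)=\mu\varrho^{q-2}\Big(1-(2-q)s\sigma\frac{y'}{x'}\Big).
$$

Hence $\psi_j'(x)\le\psi_j(x)/x\le L$. For the lower bounds there are two cases.

If $y'\le x'$, then $-\psi_j'(x)\le\mu\varrho^{q-2}((2-q)s\sigma-1)$. This is at most $\psi_j(x)/x$, at most $\kappa_0\psi_j(x)^p$ by (2), and at most $-\phi''(y)\le L/8$.

If $y'>x'$, then (7) gives $\psi_j'(x)>\psi_{j-1}'(y)$. The three lower bounds now follow from the induction hypothesis, because $x<y$ and $\psi_j(x)>\psi_{j-1}(y)$. □

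We write $h_H(G)=\sum_{i,j}\phi_H(G_{i,j})$, so that $h_\infty=h$.

## 4 Convergence of the Iterations

We need a single assumption, in which $\beta=\beta(D)$ and $\chi=\chi(D)$.

**Assumption 1** At least one of the following conditions holds:

(a) $\beta>0$ and $\rho>\max\{40/\beta,\ 300\,\kappa_0\chi^2\}$;

(b) $\varepsilon>0$ and $\rho>\sqrt{\kappa L}+3\kappa$.

**Remark 1** Condition (a) involves neither $\varepsilon$, nor $H$, nor the starting point. Since $\kappa\le L/8$, condition (b) holds whenever $\varepsilon>0$ and $\rho\ge0.73L$. In particular, it holds under the hypotheses of [3, Theorem 1].

Define

$$
U^{(k)}=-Y^{(k)},\qquad r_k=D-B^{(k+1)}-G^{(k)},\qquad V^{(k+1)}=U^{(k)}+\rho r_k.
$$

Steps 1–3 and Lemma 1 give, for $k\ge0$,

$$
\begin{gathered}
V^{(k+1)}\in\partial\|B^{(k+1)}\|_*,\qquad U^{(k+1)}\in\partial h_H(G^{(k+1)}),\\
C^{(k)}=G^{(k)}+\gamma V^{(k+1)}=G^{(k+1)}+\gamma U^{(k+1)}.
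\end{gathered} \tag{8}
$$

If $B=P\Sigma Q^T$ is a compact singular value decomposition, then $\partial\|B\|_*$ consists of the matrices

$$
V=PQ^T+N,\qquad P^TN=0,\quad NQ=0,\quad \|N\|_{\rm op}\le1. \tag{9}
$$

In particular, $\|V\|_{\rm op}\le1$, $|V_{i,j}|\le1$, $\|V\|\le\sqrt n$, and $\langle V,B\rangle=\|B\|_*$.

We begin with boundedness.

**Lemma 2** *For every $\rho>0$ the iterates are bounded. For all large $k$, both $\|G^{(k)}\|$ and $\|D-B^{(k+1)}\|$ are at most $2\|D\|_*+3\gamma\sqrt n$.*

*Proof* Let $k\ge1$, and abbreviate $B^{(k+1)},V^{(k+1)},G^{(k)},U^{(k)}$ by $B,V,G,U$. Lemma 1 gives $\langle G,U\rangle\ge0$. Since $C^{(k)}=D-B+\gamma U=G+\gamma V$ and $r_k=\gamma(V-U)$,

$$
\langle C^{(k)},r_k\rangle=\gamma\langle D-B,V\rangle-\gamma\langle G,U\rangle\le\gamma\,(\|D\|_*-\|B\|).
$$

Moreover, $C^{(k-1)}=C^{(k)}-r_k$ and $\|r_k\|^2\ge2\gamma\|r_k\|-\gamma^2$. Therefore

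$$
\|C^{(k)}\|^2-\|C^{(k-1)}\|^2\le2\gamma\,(\|D\|_*-\|B\|-\|r_k\|)+\gamma^2.
$$

Either the left-hand side is at most $-\gamma^2$, or $\|B\|+\|r_k\|<\|D\|_*+\gamma$. In the second case, $C^{(k)}=D-B-r_k+\gamma V$ has norm at most $R=2\|D\|_*+2\gamma\sqrt n$. Thus $C^{(k)}$ enters the ball of radius $R$ after finitely many steps and stays there.

Since $\langle G,U\rangle\ge0$, the norms of $G$, $\gamma U$, and $G-\gamma U$ are at most $\|C^{(k-1)}\|$. Finally, $D-B=G-\gamma U+\gamma V$. □

Next we show that the iterates eventually avoid the region of large negative curvature. This is related to the lower bounds for nonzero entries and to the finite support identification known for $\ell_q$ regularization [6, 14].

**Lemma 3** *Let $\kappa<\bar\kappa\le\rho$. Denote the entries of $G^{(k)}$ and $U^{(k)}$ in a fixed position by $t_k$ and $u_k$. For all large $k$ we have $|u_{k+1}|\le4/3$ and*

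$$
(u_{k+1}-u_k)(t_{k+1}-t_k)\ge-\bar\kappa\,(t_{k+1}-t_k)^2, \tag{10}
$$

$$
\phi_H(t_{k+1})-\phi_H(t_k)\le u_{k+1}(t_{k+1}-t_k)+\frac{\bar\kappa}2(t_{k+1}-t_k)^2, \tag{11}
$$

$$
|t_k(u_{k+1}-u_k)|\le4\,|t_{k+1}-t_k|. \tag{12}
$$

*Proof* Choose $\Lambda\in(1,4/3]$ with $\kappa\Lambda^p\le\bar\kappa$. By (6), $\psi'\ge-\bar\kappa$ at the points of $(0,\infty)$ where $\psi\le\Lambda$. Hence $t+\gamma\min\{\psi(t),\Lambda\}$ is nondecreasing on $(0,\infty)$.

Call $\tau>0$ a *barrier* if $\psi(\tau)\ge\Lambda$, and let $c_k=t_{k+1}+\gamma u_{k+1}$. For every barrier $\tau$, the monotonicity just shown gives

$$
|t_{k+1}|\ge\tau\quad\Longrightarrow\quad|c_k|\ge\tau+\gamma\Lambda. \tag{13}
$$

By (8), $|c_k-t_k|\le\gamma$. Consequently,

$$
|t_k|<\tau+\gamma(\Lambda-1)\quad\Longrightarrow\quad|t_{k+1}|<\tau. \tag{14}
$$

Let $\ell=\inf_k|t_k|$, and choose $k_0$ with $|t_{k_0}|<\ell+\gamma(\Lambda-1)$. By (14), every barrier $\tau\ge\ell$ exceeds $|t_k|$ for all $k>k_0$. Fix such a $k$. Then there is no barrier in $[\ell,\max\{|t_k|,|t_{k+1}|\}]$.

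If $t_kt_{k+1}<0$, then $c_k$ and $t_k$ have opposite signs, so $|c_k|<\gamma$. In this event (13) also excludes barriers in $(0,|t_{k+1}|]$. Thus, whatever the signs, $|\psi|<\Lambda$ and $\psi'\ge-\bar\kappa$ at every nonzero point of the segment $J$ joining $t_k$ and $t_{k+1}$.

In the singular case $\psi(0+)=\infty$, so $0\in J$ forces $J=\{0\}$. Then (10)–(12) are trivial and $|u_{k+1}|=\rho|c_k|\le1$.

Otherwise $\psi$ is continuous on $J$, so $|u_{k+1}|\le\Lambda$, and integration gives (10) and (11). By (6), $|(t\psi(t))'|\le2\Lambda$ on $J\setminus\{0\}$. Hence

$$
|t_k(u_{k+1}-u_k)|\le|t_{k+1}u_{k+1}-t_ku_k|+|u_{k+1}|\,|t_{k+1}-t_k|\le3\Lambda\,|t_{k+1}-t_k|. \qquad □
$$

For a given $k$, we abbreviate

$$
a=G^{(k+1)}-G^{(k)},\qquad b=\gamma\,(U^{(k+1)}-U^{(k)}),\qquad d=r_{k+1}-r_k,\qquad w=b+d.
$$

The definitions and (8) give

$$
r_k=a+b,\qquad B^{(k+2)}-B^{(k+1)}=-(a+d),\qquad \gamma\,(V^{(k+2)}-V^{(k+1)})=w. \tag{15}
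$$

The following estimate replaces the bound $\|b\|\le\gamma L\|a\|$ of [3, Lemma 2].

**Lemma 4** *Under Assumption 1(a), for all large $k$,*

$$
\|w\|\le\frac15\|a\|+\frac{10}3\chi\|d\|.
$$

*Proof* For a matrix $X$, let $\hat X=\begin{bmatrix}0&X\\X^T&0\end{bmatrix}$. By (9), $V\in\partial\|B\|_*$ implies $\hat B\hat V=|\hat B|$, where $|S|=(S^2)^{1/2}$.

We use the classical fact that the absolute value is nonexpansive on symmetric matrices; cf. [1]. Indeed, if $S,S'$ have orthonormal eigenvectors $e_i,e_j'$ and eigenvalues $\lambda_i,\lambda_j'$, then

$$
\big\||S|-|S'|\big\|^2=\sum_{i,j}(|\lambda_i|-|\lambda_j'|)^2\langle e_i,e_j'\rangle^2\le\|S-S'\|^2.
$$

If also $V'\in\partial\|B'\|_*$, then

$$
\hat B(\hat V'-\hat V)=|\hat B'|-|\hat B|-(\hat B'-\hat B)\hat V',
$$

and this matrix has norm at most $2\|\hat B'-\hat B\|\le3\|B'-B\|$. With $B=B^{(k+1)}$ and $B'=B^{(k+2)}$, we obtain from (15)

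$$
\big(\|B^Tw\|^2+\|Bw^T\|^2\big)^{1/2}\le3\gamma\,(\|a\|+\|d\|).
$$

Since $\gamma<\beta/40$ and $\beta\sqrt n\le\|D\|_*$, Lemma 2 shows that $\|G^{(k)}\|$ and $\|D-B\|$ are at most $3\|D\|_*$ for large $k$. By Lemma 3, the entries of $r_k=\gamma(V^{(k+1)}-U^{(k)})$ are at most $3\gamma$ in modulus. Using $D-B=G^{(k)}+r_k$ and (12), we get

$$
\|(D-B)\circ w\|\le\|G^{(k)}\circ b\|+\|G^{(k)}\circ d\|+\|r_k\circ w\|\le4\gamma\|a\|+3\|D\|_*\|d\|+3\gamma\|w\|.
$$

Definition 1 now yields

$$
(\beta-3\gamma)\|w\|\le7\gamma\|a\|+(3\gamma+3\|D\|_*)\|d\|.
$$

Thus $37\|w\|\le7\|a\|+123\chi\|d\|$, which implies the claim. □

For $m>0$, consider the augmented Lagrangian with penalty parameter $2m\rho$,

$$
\mathcal E(B,G,Y)=\|B\|_*+h_H(G)+\langle Y,B+G-D\rangle+m\rho\,\|B+G-D\|^2,
$$

and put $E_k=\mathcal E(B^{(k+1)},G^{(k)},Y^{(k)})$.

**Proposition 2** *Under Assumption 1, there are $m>0$ and $c_1>0$ such that, for all large $k$,*

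$$
E_{k+1}\le E_k-c_1\|r_k\|^2.
$$

*Proof* Let $\bar\kappa\in(\kappa,\rho)$, to be specified below, and $\eta=\gamma\bar\kappa$. Convexity of the nuclear norm, (11), and (15) give

$$
\begin{aligned}
\|B^{(k+2)}\|_*-\|B^{(k+1)}\|_*&\le-\langle U^{(k+1)}+\rho(a+b+d),\,a+d\rangle,\\
h_H(G^{(k+1)})-h_H(G^{(k)})&\le\langle U^{(k+1)},a\rangle+\tfrac{\bar\kappa}2\|a\|^2,\\
\langle U^{(k+1)},r_{k+1}\rangle-\langle U^{(k)},r_k\rangle&=\langle U^{(k+1)},d\rangle+\rho\langle b,a+b\rangle.
\end{aligned}
$$

Monotonicity of $\partial\|\cdot\|_*$ gives $\langle a+d,b+d\rangle\le0$. As in the residual estimate for convex ADMM [8], this can be written as

$$
\|r_{k+1}\|^2-\|r_k\|^2\le-\|d\|^2-2\langle a,b\rangle.
$$

Combining the four relations, we obtain

$$
\gamma(E_{k+1}-E_k)\le\frac\eta2\|a\|^2-\|a+d\|^2+\langle b,b-d\rangle-m\|d\|^2-2m\langle a,b\rangle. \tag{16}
$$

*Case (a).* Take $\bar\kappa=\rho/(300\chi^2)$ and $m=50\chi^2$. We have $-\|a+d\|^2\le-\frac12\|a\|^2+\|d\|^2$, and $\langle a,b\rangle\ge-\eta\|a\|^2$ by (10). Lemma 4 gives

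$$
\langle b,b-d\rangle=\langle w-d,w-2d\rangle\le2\|w\|^2+\frac{17}4\|d\|^2\le\frac4{25}\|a\|^2+\Big(\frac{400}9\chi^2+\frac{17}4\Big)\|d\|^2.
$$

Hence the right-hand side of (16) is at most

$$
\Big(\frac{1/2+100\chi^2}{300\chi^2}-\frac{17}{50}\Big)\|a\|^2+\Big(\frac{21}4-\frac{50}9\chi^2\Big)\|d\|^2.
$$

Both coefficients are negative because $\chi\ge1$. The claim follows, since $r_k=a+w-d$ is bounded by a multiple of $\|a\|+\|d\|$.

*Case (b).* Choose $\bar\kappa\in(\kappa,L/4]$ with $\rho\ge\sqrt{\bar\kappa L}+3\bar\kappa$. Put $\xi=\sqrt{L/\bar\kappa}\ge2$, $m=\xi/2$, and $\eta_0=1/(\xi+3)\le1/5$. Then $\eta\le\eta_0$ and $\gamma L\le\xi^2/(\xi+3)\le\xi-1$.

By (6) and (10), $b_{i,j}=\lambda_{i,j}a_{i,j}$ with $\lambda_{i,j}\in[-\eta_0,\xi-1]$. Maximizing the right-hand side of (16) over $d$ bounds it by $\sum_{i,j}f(\lambda_{i,j})a_{i,j}^2$, where

$$
f(\lambda)=\frac{\eta_0}2-1+\lambda^2-\xi\lambda+\frac{(2+\lambda)^2}{2\xi+4}.
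$$

This function is convex, and

$$
f(-\eta_0)=\eta_0\Big(\eta_0-\frac12+\frac{\eta_0^2}{2(1-\eta_0)}\Big)<0,\qquad f(\xi-1)\le\frac{\eta_0+1-\xi}2<0.
$$

The claim follows from $\|r_k\|\le\xi\|a\|$. □

We now state the main result.

**Theorem 1** *Let $0<q<1$, $\mu>0$, $\varepsilon\ge0$, and $1\le H\le\infty$, and let Assumption 1 hold. For every starting point, Algorithm 1 has the following properties.*

(i) *The sequence $(B^{(k)},G^{(k)},Y^{(k)})$ has finite length and converges to a point $(B^*,G^*,Y^*)$.*

(ii) *The limit satisfies $B^*+G^*=D$, $-Y^*\in\partial\|B^*\|_*$, and $-Y^*\in\partial h_H(G^*)$. In particular, for $H=\infty$ it is a stationary point of (1).*

(iii) *Let $H<\infty$ and $\vartheta=(\kappa_0/\rho)^{1/p}$. If $\vartheta<1$ and $\vartheta^H\le(1-\vartheta)^2/2$, then there are $\tilde G,\tilde Y$ with $-\tilde Y\in\partial h(\tilde G)$ and*

$$
\max_{i,j}|\tilde Y_{i,j}-Y^*_{i,j}|=\rho\max_{i,j}|\tilde G_{i,j}-G^*_{i,j}|\le\frac{2\vartheta^H}{1-\vartheta}.
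$$

(iv) *Let $H=\infty$ and $\sup\phi'>1$, which holds for all sufficiently small $\varepsilon\ge0$. If $D$ lies outside a null set that depends only on $\mu,q,\varepsilon$, then the convergence is R-linear.*

*Proof* (i) By Lemma 2 and Proposition 2, $E_k$ eventually decreases to a finite limit $E_*$. The continuous function $\mathcal E$ equals $E_*$ on the compact set $K$ of cluster points of $X_k=(B^{(k+1)},G^{(k)},Y^{(k)})$.

We apply the usual Kurdyka–Łojasiewicz argument. The function $\psi$ is definable in the real exponential field, which is o-minimal [16]. Its antiderivative is definable in the Pfaffian closure of this field, which is again o-minimal [12]. Hence $\mathcal E$ is definable in an o-minimal structure. By [2, 4] and [5, Lemma 6], there are $\delta>0$ and a continuous concave function $\Phi$ on $[0,\delta)$, with $\Phi(0)=0$ and $\Phi'>0$ on $(0,\delta)$, such that

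$$
\Phi'(\mathcal E(X)-E_*)\,\operatorname{dist}(0,\partial\mathcal E(X))\ge1
$$

for all $X$ near $K$ with $E_*<\mathcal E(X)<E_*+\delta$.

By (8), $\partial\mathcal E(X_k)$ contains $((1-2m)\rho r_k,\,-2m\rho r_k,\,-r_k)$, whose norm is $c_2\|r_k\|$ for a constant $c_2$. If $E_k=E_*$ for some large $k$, then $r_j=0$ for all $j\ge k$. Otherwise, concavity and Proposition 2 give, for large $k$,

$$
\Phi(E_k-E_*)-\Phi(E_{k+1}-E_*)\ge c_1\Phi'(E_k-E_*)\|r_k\|^2\ge\frac{c_1}{c_2}\|r_k\|.
$$

In both cases $\sum_k\|r_k\|<\infty$. By (10), $\langle r_k,a\rangle\ge(1-\eta)\|a\|^2$, where $\eta<1$ is as in Proposition 2. Together with (15), this bounds the increments of all three sequences by a multiple of $\|r_k\|+\|r_{k+1}\|$.

(ii) Since $r_k\to0$, we have $B^*+G^*=D$ and $V^{(k)}\to-Y^*$. Both subdifferentials in (8) have closed graphs.

(iii) Let $c$ be an entry of $\lim_kC^{(k)}$. The case $c=0$ is trivial, so by symmetry let $c>0$. Put $v_j=\rho(c-x_j(c))$. Then $0=v_0<v_1<\cdots$, and $v_H\le1$ because $v_H$ is an entry of $-Y^*$. By (5),

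$$
v_{j+1}=\frac{\mu c\,\varrho^{q-2}}{1+\gamma\mu\varrho^{q-2}},\qquad \varrho=\sqrt{(c-\gamma v_j)^2+\varepsilon^2}.
$$

Regard the right-hand side as a function of $v_j\in[0,\rho c)$. Its logarithmic derivative is at most

$$
\max_{\varrho>0}\frac{(2-q)\gamma}{\varrho+\gamma\mu\varrho^{q-1}}=\vartheta,
$$

where the maximum is attained at $\varrho^{2-q}=(1-q)\gamma\mu$. Hence $\log(v_{j+1}/v_{i+1})\le\vartheta(v_j-v_i)$ for $i\le j$. For $1\le j<H$ we have $v_{j+1}\le1$, so $v_{j+1}-v_j\le\vartheta(v_j-v_{j-1})$. Thus $v_H-v_{H-1}\le\vartheta^{H-1}$.

Let $s=2\vartheta^H/(1-\vartheta)\le1-\vartheta$. If $j\ge H$ and $v_j\le v_H+s$, then

$$
\log(v_{j+1}/v_H)\le\vartheta s+\vartheta^H=\tfrac12(1+\vartheta)s\le s-\tfrac12s^2\le\log(1+s),
$$

so $v_{j+1}\le v_H+s$. Therefore $\tilde v=\lim_jv_j$ lies in $[v_H,v_H+s]$. Passing to the limit in (5) gives $\tilde v\in\partial\phi(c-\gamma\tilde v)$. Take $c-\gamma\tilde v$ and $-\tilde v$ as the entries of $\tilde G$ and $\tilde Y$.

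(iv) Let $t_*=\varepsilon/\sqrt{1-q}$. We have $\phi''>0$ for $|t|<t_*$ and $\phi''<0$ for $|t|>t_*$. Let $\theta_0$ and $\theta_1$ be the smooth inverses of $\phi'$ on these two sets, with $\theta_0\equiv0$ if $\varepsilon=0$.

Let $\Pi$ be the orthogonal projection onto the unit ball of the spectral norm. Then $V\in\partial\|B\|_*$ if and only if $V=\Pi(B+V)$. The map $\Pi$ is Lipschitz continuous, and it is smooth outside the closed null set $\mathcal N$ of matrices that have the singular value $1$.

For each of the finitely many maps $\theta$ that apply $\theta_0$ or $\theta_1$ to each entry, define

$$
\Theta(M)=M-\Pi(M)+\theta(\Pi(M))
$$

on the open set where this makes sense. Since $\Theta$ is locally Lipschitz continuous, the image of $\mathcal N$ is a null set. By Sard's theorem, so is the set of critical values of $\Theta$ off $\mathcal N$. Let $D$ avoid all these sets.

Since $|Y^*_{i,j}|\le1<\sup\phi'$, there is one choice of $\theta$, smooth near $-Y^*$, with $G^{(k)}=\theta(U^{(k)})$ for all large $k$. For $\varepsilon=0$ we use here that entries tending to zero eventually vanish, because $U^{(k)}$ is bounded.

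Put $M_k=B^{(k+1)}+V^{(k+1)}$ and $M^*=\lim_kM_k$. Then $\Theta(M^*)=D$, so $\Theta$ is a local diffeomorphism at $M^*$. Moreover,

$$
\Theta(M_k)-D=-r_k+\theta(V^{(k+1)})-\theta(U^{(k)})=O(\|r_k\|).
$$

It follows that $M_k-M^*$ is $O(\|r_k\|)$, and hence so are $B^{(k+1)}-B^*$, $U^{(k)}+Y^*$, and $G^{(k)}-G^*$. Convexity of the nuclear norm and Taylor's formula give

$$
\begin{aligned}
E_k-E_*&\le\langle V^{(k+1)},B^{(k+1)}-B^*\rangle+\langle U^{(k)},G^{(k)}-G^*+r_k\rangle+O(\|r_k\|^2)\\
&=\rho\,\langle r_k,B^{(k+1)}-B^*\rangle+O(\|r_k\|^2)=O(\|r_k\|^2).
\end{aligned}
$$

By Proposition 2, $E_k-E_*$ decays geometrically. So do $\|r_k\|$ and the increments of the iterates. □

**Remark 2** It matters that the starting point is arbitrary. Let $H=\infty$, $\sup\phi'>1$, $\rho>\kappa$, and $G^{(0)}=0$. Then (14), with $\Lambda$ close to $1$, gives $|G^{(k)}_{i,j}|\le\varepsilon/\sqrt{1-q}$ for all $k$. A zero start therefore extracts no glyph under these conditions, both in our range of $\rho$ and in that of [3, Theorem 1]. Theorem 1 applies equally after a warm start, for instance from the solution for $q=1$ or from finitely many steps with smaller penalty parameters.

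## 5 Sharpness of the Penalty Bound

As $\varepsilon\to0$, the bound in Assumption 1(b) is $(1+o(1))\sqrt{\kappa_0L}$. The next result shows that its leading term cannot be reduced. In particular, no bound can be independent of both $\varepsilon$ and $D$.

**Theorem 2** *Let $n_1,n_2\ge2$ and $H=\infty$, and fix $\mu>0$ and $0<q<1$. For every sufficiently small $\varepsilon>0$ there are a matrix $D_\varepsilon$, a penalty parameter $\rho_\varepsilon$, and a starting point for which the iterates are periodic and nonconstant, and*

$$
\lim_{\varepsilon\to0}\frac{\rho_\varepsilon}{\sqrt{\kappa_0L}}=1.
$$

*Along these orbits, every $G$-subproblem has exactly one stationary point.*

*Proof* Padding with zeros reduces the claim to $n_1=n_2=2$. We use the notation $t_*,\theta_0,\theta_1,\Pi$ from the proof of Theorem 1(iv).

*A family of fixed points.* Let $0\le\alpha\le\alpha_\varepsilon$, where $\alpha_\varepsilon=\arcsin\big((2\kappa_0/L)^{1/4}\big)\to0$. Put

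$$
e=\begin{bmatrix}\cos\alpha\\ \sin\alpha\end{bmatrix},\qquad f=\begin{bmatrix}-\sin\alpha\\ \cos\alpha\end{bmatrix},\qquad U=I-\frac{ff^T}{\cos\alpha\,(\sin\alpha+\cos\alpha)}.
$$

The eigenvalues of $U$ are $1$ and a number $\omega$ close to $0$, and $U_{1,2}=U_{2,1}=U_{2,2}$. Let $G_{1,1}=\theta_1(U_{1,1})$, and let the other three entries of $G$ equal $\theta_0(U_{1,2})$. For $\sigma>0$, set

$$
B=\sigma ee^T,\qquad D=B+G,\qquad C^*=G+\gamma U.
$$

Then $U=\nabla h(G)\in\partial\|B\|_*$.

As $\varepsilon\to0$, (3) gives $G_{1,1}\to\mu^{1/(1-q)}$ and $G_{1,2}/\varepsilon\to0$, uniformly in $\alpha$. Hence $\kappa_1=-\phi''(G_{1,1})$ and $L_1=\phi''(G_{1,2})$ satisfy

$$
\kappa_1\to\kappa_0,\qquad L_1/L\to1. \tag{17}
$$

Below we choose $\gamma\sim(\kappa_0L)^{-1/2}$. For such $\gamma$, consider the equation $x+\gamma\phi'(x)=c$ with $c$ near an entry of $C^*$. We have $\gamma\sup|\phi'|=O(\varepsilon^{q/2})$. For the entry $(1,1)$, all solutions are therefore close to $\mu^{1/(1-q)}$. For the other entries, $|c|<t_*+\gamma$ and $t_*$ is a barrier, so (13) gives $|x|<t_*$. In both regions the left-hand side has positive derivative, and the solution is unique.

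Near $C^*$, Step 2 is thus a smooth map $T$, and $C^{(k)}=F(C^{(k-1)})$, where

$$
F(C)=T(C)+\gamma\,\Pi\big(\rho\,(D+C-2T(C))\big).
$$

The map $F$ fixes $C^*$ and preserves the three-dimensional space of symmetric matrices, to which we restrict it.

*The linearization.* We have $F'(C^*)=T'+\Pi'(I-2T')$. Put $\eta=\gamma\kappa_1$ and $l=\gamma L_1$. The map $T'$ multiplies $E=\operatorname{diag}(1,0)$ by $1/(1-\eta)$ and its orthogonal complement by $1/(1+l)$.

On symmetric matrices, $\Pi$ truncates the eigenvalues to $[-1,1]$. Its derivative at $\rho B+U$ therefore has the eigenvectors $ee^T$, $ff^T$, and $ef^T+fe^T$, with eigenvalues

$$
0,\qquad1,\qquad\delta=\frac{1-\omega}{\rho\sigma+1-\omega}.
$$

We use $\delta\in(0,1)$ as a parameter in place of $\sigma$. The matrix $F'(C^*)$ extends smoothly to $\delta=0$.

For $\delta=0$, the plane spanned by $E$ and $ff^T$ is invariant, and the remaining eigenvalue is $1/(1+l)\in(0,1)$. Let $A$ be the restriction to this plane, and let $Z(\alpha)=(\kappa_1+L_1)\sin^4\alpha-\kappa_1$. Since $\langle E,ff^T\rangle=\sin^2\alpha$,

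$$
\operatorname{tr}A=1+\frac{(\eta+l)(1-2\sin^4\alpha)}{(1-\eta)(1+l)},\qquad \det A=\frac{l-(\eta+l)\sin^4\alpha}{(1-\eta)(1+l)}.
$$

Equivalently,

$$
\det A-1=\frac{\gamma^2\kappa_1L_1-\gamma Z-1}{(1-\eta)(1+l)},\qquad 1-\operatorname{tr}A+\det A=\frac{\gamma Z}{(1-\eta)(1+l)}. \tag{18}
$$

By (17), $Z(0)<0<Z(\alpha_\varepsilon)$ for small $\varepsilon$. Let $\alpha_0$ be the largest zero of $Z$ in $[0,\alpha_\varepsilon]$, and let $\gamma(\alpha)$ be the positive root of the first numerator in (18). This root is simple, and $\gamma(\alpha_0)=(\kappa_1L_1)^{-1/2}$.

Along the curve $\gamma=\gamma(\alpha)$ we have $\det A=1$ and $\partial_\gamma\det A\ne0$. Moreover, $\operatorname{tr}A<2$ for $\alpha>\alpha_0$, and $\operatorname{tr}A\to2$ as $\alpha\downarrow\alpha_0$. We can therefore choose $\alpha$ arbitrarily close to $\alpha_0$ so that $|\operatorname{tr}A|<2$ and the derivative of the trace along the curve is nonzero. At this point $A$ has nonreal eigenvalues $z,\bar z$ of modulus one, and $(\gamma,\alpha)\mapsto z$ is a local diffeomorphism into $\mathbb C$.

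Roots of unity are dense in the unit circle. By the implicit function theorem, we can thus fix a small $\delta>0$ and perturb $(\gamma,\alpha)$ by an arbitrarily small amount so that the following holds. The eigenvalues of $F'(C^*)$ are $z,\bar z,z_3$, with $z\notin\mathbb R$, $z^N=1$ for some $N$, and $0<z_3<1$, and the map $(\gamma,\alpha)\mapsto z$ is still a local diffeomorphism.

*The periodic orbit.* We conclude with the standard argument for subharmonic bifurcation. Choose affine coordinates $(x,y)\in\mathbb C\times\mathbb R$, centered at $C^*$ and smooth in $(\gamma,\alpha)$, in which $F'(C^*)$ acts as $(x,y)\mapsto(zx,z_3y)$. For real $s\ne0$, let

$$
\Psi(\gamma,\alpha,y,s)=s^{-1}F^N(s,sy)-(1,y).
$$

This map extends smoothly to $s=0$, where it equals $(z^N-1,\,(z_3^N-1)y)$. At the chosen parameters and $y=s=0$ it vanishes, and its Jacobian with respect to $(\gamma,\alpha,y)$ is invertible. Hence $\Psi=0$ has a solution for every small $s\ne0$.

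This gives a periodic point $C\ne C^*$. It is not a fixed point: since $1$ is not an eigenvalue of $F'(C^*)$, the fixed point $C^*$ is isolated, uniformly for nearby parameters. Start Algorithm 1 from $G^{(0)}=T(C)$ and $Y^{(0)}=\rho(T(C)-C)$. The final value of $\gamma$ can be taken arbitrarily close to $\gamma(\alpha_0)$, so (17) gives the stated limit. □

## 6 Conclusion

For almost every data matrix, a single sufficiently large penalty parameter makes ADMM for the low-rank splitting model converge for all smoothing parameters, all starting points, and any fixed number of inner iterations. With exact subproblems and $n_1,n_2\ge2$, the smallest bound valid for all data is asymptotically $\sqrt{\kappa_0\mu}\,\varepsilon^{q/2-1}$.

These are worst-case guarantees. The number $\chi(D)$ can be very large, and our results do not in general cover the value $\rho=1$ used in the experiments of [3]. We also leave open whether each individual matrix with $\beta(D)=0$ admits a bound independent of $\varepsilon$.
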